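\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TTE}{\mathrm{TTE}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}

\title{A Short Proof of the SNIPE Variance Bound for Low Order Interactions under Unit Randomized Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
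\maketitle

\begin{abstract}
When treating one person changes the outcomes of their neighbors, a randomized experiment does not directly reveal the effect of treating everyone. Cortez-Rodriguez, Eichhorn and Yu showed that this total treatment effect can still be estimated from a Bernoulli experiment if each outcome is a low degree polynomial in the neighbors' treatments. Their estimator, SNIPE, is unbiased, and its variance is polynomial in the network degree. We give a short, self-contained proof of their theorem. Unbiasedness is Taylor's formula. Each SNIPE weight is itself a polynomial of the kind the model allows, so unbiasedness applied to the weight gives its second moment. A classical variance inequality, which we prove in a few lines, then combines the units. The proof computes no covariance between units, inverts no matrix, and has no case analysis. It also improves the original bound by a factor of the maximum in-degree, and an example shows that the resulting dependence on the degree is sharp.
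\end{abstract}

\section{Introduction}

A platform that is deciding whether to launch a feature, or a health agency that is deciding whether to recommend a vaccine, needs to compare a world in which everyone is treated with one in which nobody is. The gap in average outcome between these two worlds is the \textit{total treatment effect} (TTE). An experiment treats only part of the population. If people respond to the treatments of their network neighbors, then few participants experience either world. Under independent assignment, the Horvitz--Thompson estimator remains unbiased, but its variance can be exponential in the network degree \cite{AS17,UKBK13}.

Cortez-Rodriguez, Eichhorn and Yu \cite{CEY23} avoid this exponential cost by assuming that neighbors interact only in groups of size at most $\beta$. Their main theorem \cite[Theorem 1]{CEY23} says that the Structured Neighborhood Interference Polynomial Estimator (SNIPE) is then unbiased for the TTE, with
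\begin{equation}\label{eq:original}
    \Var\big[\widehat{\TTE}\big] \leq \frac{\din\,\dout\,Y_{\max}^2}{n}\Big(\frac{e\din}{\beta}\cdot\max\Big(4\beta^2,\frac{1}{p(1-p)}\Big)\Big)^{\beta}.
\end{equation}
Here $n$ is the population size, $\din$ and $\dout$ are the maximum in-degree and out-degree, $Y_{\max}$ bounds the size of the effects, and all treatment probabilities lie in $[p,1-p]$. Their proof expands the variance as a sum over two units and four subsets. It controls each term by a covariance lemma with seven cases, and then counts the terms that survive. We show that none of these steps is needed. Table~\ref{tab:literature} compares the analyses.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\toprule
Analysis & Source of the second moments & Variance bound \\
\midrule
Cortez-Rodriguez et al.\ \cite{CEY23} & Covariances indexed by four subsets & $O\big(Y_{\max}^2 d^{\beta+2}/(np^\beta)\big)$ \\
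Eichhorn et al.\ \cite{EKUY24} & Pseudoinverse of the design matrix & $O\big(B^2 d^{\beta+2}/(np^\beta)\big)$ \\
This paper & Unbiasedness, applied to the weight & $O\big(B^2 d^{\beta+1}/(np^\beta)\big)$ \\
\bottomrule
\end{tabular}
\caption{Analyses of SNIPE under unit Bernoulli design, for fixed $\beta$. All degrees are at most $d$, and $B \leq Y_{\max}$ is the largest magnitude of a potential outcome.}
\label{tab:literature}
\end{table}

Our contributions are the following.
\begin{enumerate}[label=(\arabic*)]
\item We prove unbiasedness and \eqref{eq:original} in about a page (Appendix~\ref{app:main}), for every directed graph, every $\beta \geq 1$, and non-uniform treatment probabilities. One identity supplies both the mean of the estimator and the second moment of its weights.
\item The same proof gives a stronger bound. It removes the leading factor $\din$, replaces $Y_{\max}$ by $B$, and does away with the term $4\beta^2$.
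\item We show that the sharpest form of our bound is attained on a union of cliques, so the exponent $\beta+1$ in Table~\ref{tab:literature} cannot be lowered for SNIPE.
\end{enumerate}

\section{Related Literature}

The model, the estimator and the bound \eqref{eq:original} are due to \cite{CEY23}. That paper also contains a minimax lower bound and a central limit theorem, which are separate results that we do not revisit. Wang and Li \cite{WL25} extend its analysis to covariate-adjusted estimators. The closest later variance bound that we know is that of Eichhorn, Khan, Ugander and Yu \cite{EKUY24}, who treat general designs through the pseudoinverse of the design's moment matrix. With singleton clusters and a common treatment probability, their result gives the second row of Table~\ref{tab:literature}. They bound the outcomes uniformly rather than coefficient by coefficient, and we borrow that idea.

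Several explanations of unbiasedness are known. Harshaw, S\"avje and Wang \cite{HSW22} construct unbiased weights as Riesz representers, and \cite{CEY23} observes that SNIPE is an instance. Loomba and Eckles \cite{LE26} use the biased Fourier basis to derive and analyze the minimum-norm weight that transports expectations between two policies on a given Fourier subspace. Our Lemma~\ref{lem:identity} is this representing property, and its statement is not new. We prove it with Taylor coefficients, which are biased Fourier coefficients up to scaling, so this step is an elementary form of the Fourier argument. Its first-order case is the Margulis--Russo formula \cite[Section 8.4]{OD14}. Derivatives in the treatment probabilities also underlie the estimators of Li and Wager \cite{LW22} and of Peng, Ye and Zheng \cite{PYZ25}.

Most of our simplification is in the variance, where we use two classical facts. The first is that a linear functional, evaluated at its own Riesz representer, returns the squared norm of the representer. The second is the variance drop inequality of Madiman and Barron \cite[Lemma 2]{MB07}, which they trace to Hoeffding \cite{H48}. We prove it with the martingale decomposition familiar from the Efron--Stein inequality \cite[Section 3.1]{BLM13}. Park and Wager \cite{PW26} use inequalities of Efron--Stein type for the different purpose of estimating variances under interference. What we add is the observation that these two facts replace the whole covariance analysis of SNIPE and give its sharp dependence on the degree.

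\section{Model}

\subsection{Causal Network}

We adopt the setting of \cite{CEY23}. The units $[n]=\{1,\dots,n\}$ are the vertices of a directed graph, which may have self-loops. Let $\cN_i$ be the set of in-neighbors of $i$, and put
\[
    \din := \max_{i}|\cN_i|, \qquad \dout := \max_{j}\big|\{i : j\in\cN_i\}\big|.
\]
We assume $\din\geq1$, since on a graph with no edges both the estimand and the estimator below are zero.

\subsection{Potential Outcomes Model}

Under the treatment vector $\bz\in\{0,1\}^n$, unit $i$ has the real outcome $Y_i(\bz)$. The functions $Y_i$ are deterministic. Fix an integer $\beta\geq1$.

\begin{assumption}[Neighborhood Interference]\label{as:nbr}
Each $Y_i$ is a function of $(z_j)_{j\in\cN_i}$ alone.
\end{assumption}

\begin{assumption}[Low Polynomial Degree]\label{as:deg}
The multilinear polynomial that represents $Y_i$ has degree at most $\beta$.
\end{assumption}

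Write $\cS_i^\beta:=\{\cS\subseteq\cN_i : |\cS|\leq\beta\}$, and let $\cP_i$ be the space of polynomials on $\mathbb{R}^n$ spanned by the monomials $\prod_{j\in\cS}x_j$ with $\cS\in\cS_i^\beta$. Together, the two assumptions say that $Y_i\in\cP_i$, that is,
\[
    Y_i(\bx)=\sum_{\cS\in\cS_i^\beta}c_{i,\cS}\prod_{j\in\cS}x_j .
\]
We measure the size of the outcomes by
\[
    Y_{\max}:=\max_i\sum_{\cS\in\cS_i^\beta}|c_{i,\cS}|
    \qquad\text{and}\qquad
    B:=\max_i\max_{\bz\in\{0,1\}^n}|Y_i(\bz)|.
\]
The triangle inequality gives $B\leq Y_{\max}$.

\subsection{Causal Estimand and Randomized Design}

The estimand is
\[
    \TTE:=\frac1n\sum_{i=1}^n\big(Y_i(\bone)-Y_i(\bzero)\big).
\]
The treatments $z_j\sim\mathrm{Bernoulli}(p_j)$ are independent, with $p_j\in[p,1-p]$ for some $p>0$. We write $\bp=(p_1,\dots,p_n)$ and $v_j:=\Var[z_j]=p_j(1-p_j)$, so that $v_j\geq p(1-p)$.

\section{Estimator}

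SNIPE is a weighted average of the observed outcomes,
\begin{equation}\label{eq:snipe}
    \widehat{\TTE}:=\frac1n\sum_{i=1}^nY_i(\bz)\,w_i(\bz).
\end{equation}
We describe the weights first for $\beta=1$, where the idea of the proof is already visible.

\subsection{Building Intuition in the Linear Setting ($\beta=1$)}

In this case $w_i(\bz)=\sum_{j\in\cN_i}(z_j-p_j)/v_j$. Multiplying an affine function by $(z_j-p_j)/v_j$ and taking the expectation returns its slope in coordinate $j$. Hence, for $f\in\cP_i$, the mean of $f(\bz)w_i(\bz)$ is the sum of the slopes of $f$, which is $f(\bone)-f(\bzero)$. The choice $f=Y_i$ gives unbiasedness. The weight $w_i$ is affine too, and the choice $f=w_i$ gives $\E[w_i(\bz)^2]=\sum_{j\in\cN_i}1/v_j$.

\subsection{SNIPE in the General Polynomial Setting}

For general $\beta$, the weights of \cite{CEY23} are
\begin{equation}\label{eq:weight}
    w_i(\bx):=\sum_{\cS\in\cS_i^\beta}g(\cS)\prod_{j\in\cS}\frac{x_j-p_j}{v_j},
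    \qquad
    g(\cS):=\prod_{j\in\cS}(1-p_j)-\prod_{j\in\cS}(-p_j).
\end{equation}
Empty products equal $1$, so $g(\varnothing)=0$. The number $g(\cS)$ is the change in the Taylor monomial $\prod_{j\in\cS}(x_j-p_j)$ as $\bx$ moves from $\bzero$ to $\bone$. The argument for $\beta=1$ therefore carries over, with mixed partial derivatives at $\bp$ in place of slopes.

\section{Properties of Estimator under Bernoulli Design}

The next result contains \cite[Theorem 1]{CEY23}.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:nbr} and \ref{as:deg} hold, and that treatments are independent with probabilities in $[p,1-p]$, where $p>0$. Then the estimator defined by \eqref{eq:snipe} and \eqref{eq:weight} satisfies $\E\big[\widehat{\TTE}\big]=\TTE$ and
\begin{equation}\label{eq:new}
    \Var\big[\widehat{\TTE}\big]
    \;\leq\; \frac{\dout B^2}{n^2}\sum_{i=1}^n\big(w_i(\bone)-w_i(\bzero)\big)
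    \;\leq\; \frac{\dout B^2}{n}\Big(\frac{e\din}{\beta}\cdot\max\Big(\frac{\beta}{\din},\frac{1}{p(1-p)}\Big)\Big)^{\beta}.
\end{equation}
In particular, \eqref{eq:original} holds.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The middle expression in \eqref{eq:new} is $\dout B^2/n$ times the total treatment effect in a fictitious population whose outcomes are the weights. That effect depends only on the graph, the design and $\beta$, so it can be computed before the experiment. In the usual range $\beta\leq\din$, the right side of \eqref{eq:new} is simply
\[
    \frac{\dout B^2}{n}\Big(\frac{e\din}{\beta\,p(1-p)}\Big)^{\beta}.
\]

\subsection{Lower Bound on the Worst-Case Variance}

The first inequality in \eqref{eq:new} is an equality for some networks and outcomes.

\begin{proposition}[Tightness]\label{prop:tight}
Let the graph be a disjoint union of cliques of size $d$, with all self-loops, and let $Y_i\equiv B \geq 0$ for every $i$. Then the first inequality in \eqref{eq:new} is an equality. If also $\beta\leq d$ and $p_j=p\leq\frac12$ for all $j$, then
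\[
    \Var\big[\widehat{\TTE}\big]\geq(1-2p)^2\,\frac{dB^2}{n}\Big(\frac{d(1-p)}{\beta p}\Big)^{\beta}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:tight}. In this example $B=Y_{\max}$. Now fix $\beta$, let $d\geq\beta$ divide $n$, and use a common treatment probability $p\leq\frac13$. Theorem~\ref{thm:main} and Proposition~\ref{prop:tight} show that the worst-case variance of SNIPE, over graphs with degrees at most $d$ and outcomes with a given $Y_{\max}$, is
\[
    \Theta\Big(\frac{Y_{\max}^2\,d^{\beta+1}}{np^\beta}\Big),
\]
with constants that depend only on $\beta$.

\section{Conclusions and Future Work}

The mean and the variance of SNIPE are both governed by the identity $\E[f(\bz)w_i(\bz)]=f(\bone)-f(\bzero)$, used once with $f=Y_i$ and once with $f=w_i$. This gives a short proof of the main theorem of \cite{CEY23} and improves it by a factor of $\din$. We mention two questions that the argument does not settle.

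\paragraph*{Other Estimators}
Proposition~\ref{prop:tight} concerns SNIPE only. It does not determine how the minimax risk over all estimators, including biased and nonlinear ones, depends on the degree.

\paragraph*{Other Experimental Designs}
Both of our lemmas use independence of the treatments. It would be useful to know whether the factor $\din$ can also be saved under complete randomization.

\begin{thebibliography}{99}

\bibitem{AS17}
P.~M. Aronow and C.~Samii.
Estimating average causal effects under general interference, with application to a social network experiment.
\textit{Annals of Applied Statistics}, 11(4):1912--1947, 2017.

\bibitem{BLM13}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\textit{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem{CEY23}
M.~Cortez-Rodriguez, M.~Eichhorn, and C.~L. Yu.
Exploiting neighborhood interference with low-order interactions under unit randomized design.
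\textit{Journal of Causal Inference}, 11(1), 2023. arXiv:2208.05553.

\bibitem{EKUY24}
M.~Eichhorn, S.~Khan, J.~Ugander, and C.~L. Yu.
Low-order outcomes and clustered designs: combining design and analysis for causal inference under network interference.
arXiv:2405.07979, 2024.

\bibitem{HSW22}
C.~Harshaw, F.~S\"avje, and Y.~Wang.
A general design-based framework and estimator for randomized experiments.
arXiv:2210.08698, 2022.

\bibitem{H48}
W.~Hoeffding.
A class of statistics with asymptotically normal distribution.
\textit{Annals of Mathematical Statistics}, 19(3):293--325, 1948.

\bibitem{LW22}
S.~Li and S.~Wager.
Random graph asymptotics for treatment effect estimation under network interference.
\textit{Annals of Statistics}, 50(4):2334--2358, 2022.

\bibitem{LE26}
S.~Loomba and D.~Eckles.
Off-policy causal estimation in networks.
arXiv:2609.02756, 2026.

\bibitem{MB07}
M.~Madiman and A.~Barron.
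Generalized entropy power inequalities and monotonicity properties of information.
\textit{IEEE Transactions on Information Theory}, 53(7):2317--2329, 2007.

\bibitem{OD14}
R.~O'Donnell.
\textit{Analysis of Boolean Functions}.
Cambridge University Press, 2014.

\bibitem{PW26}
B.~Park and S.~Wager.
Neyman jackknife: design-based variance estimation for causal inference under interference.
arXiv:2604.24017, 2026.

\bibitem{PYZ25}
T.~Peng, N.~Ye, and A.~Zheng.
Differences-in-neighbors for network interference in experiments.
arXiv:2503.02271, 2025.

\bibitem{UKBK13}
J.~Ugander, B.~Karrer, L.~Backstrom, and J.~Kleinberg.
Graph cluster randomization: network exposure to multiple universes.
In \textit{Proceedings of KDD}, pages 329--337, 2013.

\bibitem{WL25}
X.~Wang and S.~Li.
Covariate adjustment cannot hurt: treatment effect estimation under interference with low-order outcome interactions.
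arXiv:2509.03050, 2025.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph*{Unbiasedness}
Taking $f=Y_i$ in the following lemma and averaging over $i$ gives $\E\big[\widehat{\TTE}\big]=\TTE$.

\begin{lemma}\label{lem:identity}
Every $f\in\cP_i$ satisfies $\E[f(\bz)\,w_i(\bz)]=f(\bone)-f(\bzero)$.
\end{lemma}

\begin{proof}
An affine function $h$ of one variable has $\E[h(z_j)]=h(p_j)$ and $\E[h(z_j)(z_j-p_j)/v_j]=h'(p_j)$. Since $f$ is affine in each variable and the $z_j$ are independent, averaging over one coordinate at a time gives
\[
    \E\Big[f(\bz)\prod_{j\in\cS}\frac{z_j-p_j}{v_j}\Big]=\partial_{\cS}f(\bp),
\]
where $\partial_\cS$ differentiates once in each $x_j$ with $j\in\cS$. Hence $\E[f(\bz)w_i(\bz)]=\sum_{\cS\in\cS_i^\beta}g(\cS)\,\partial_\cS f(\bp)$. All partial derivatives of $f$ other than these vanish identically, so Taylor's formula at $\bp$ reads
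\[
    f(\bx)=\sum_{\cS\in\cS_i^\beta}\partial_\cS f(\bp)\prod_{j\in\cS}(x_j-p_j).
\]
Subtracting the value at $\bzero$ from the value at $\bone$ gives the same sum $\sum_{\cS\in\cS_i^\beta}g(\cS)\,\partial_\cS f(\bp)$.
\end{proof}

\paragraph*{Variance Bound}
The weight $w_i$ is multilinear of degree at most $\beta$ in $(x_j)_{j\in\cN_i}$, so it belongs to $\cP_i$. Lemma~\ref{lem:identity} with $f=w_i$ gives
\begin{equation}\label{eq:self}
    \E\big[w_i(\bz)^2\big]=w_i(\bone)-w_i(\bzero)=\sum_{\cS\in\cS_i^\beta}\frac{g(\cS)^2}{\prod_{j\in\cS}v_j}.
\end{equation}
We have $g(\varnothing)=0$, and $|g(\cS)|\leq(1-p_j)+p_j=1$ whenever $\cS$ contains some $j$. Also, $\cN_i$ has at most $\din^k/k!$ subsets of size $k$. With $L:=\max\big(1,\frac{\din}{\beta p(1-p)}\big)$, it follows that
\begin{equation}\label{eq:count}
    w_i(\bone)-w_i(\bzero)
    \leq\sum_{k=0}^{\beta}\frac{1}{k!}\Big(\frac{\din}{p(1-p)}\Big)^{k}
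    \leq L^\beta\sum_{k=0}^{\beta}\frac{\beta^k}{k!}
    \leq(eL)^\beta .
\end{equation}
It remains to combine the units, which we do with the variance drop inequality of \cite{MB07}.

\begin{lemma}\label{lem:drop}
If each $X_i$ is a function of $(z_j)_{j\in\cN_i}$, then $\Var\big[\sum_iX_i\big]\leq\dout\sum_i\Var[X_i]$.
\end{lemma}

\begin{proof}
For a function $F$ of $\bz$, let $D_jF:=\E[F\mid z_1,\dots,z_j]-\E[F\mid z_1,\dots,z_{j-1}]$. These martingale differences are orthogonal and sum to $F-\E[F]$, so $\Var[F]=\sum_j\E[(D_jF)^2]$. By independence, $D_jX_i=0$ unless $j\in\cN_i$. For each $j$ this leaves at most $\dout$ indices $i$, and the Cauchy--Schwarz inequality gives
\[
    \Var\Big[\sum_iX_i\Big]
    =\sum_j\E\Big[\Big(\sum_{i\,:\,j\in\cN_i}D_jX_i\Big)^2\Big]
    \leq\dout\sum_i\sum_j\E\big[(D_jX_i)^2\big]
    =\dout\sum_i\Var[X_i]. \qedhere
\]
\end{proof}

Take $X_i=Y_i(\bz)w_i(\bz)$, so that $\Var[X_i]\leq\E[X_i^2]\leq B^2\,\E[w_i(\bz)^2]$. By Lemma~\ref{lem:drop}, \eqref{eq:self} and \eqref{eq:count},
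\[
    \Var\big[\widehat{\TTE}\big]
    \leq\frac{\dout B^2}{n^2}\sum_{i=1}^n\big(w_i(\bone)-w_i(\bzero)\big)
    \leq\frac{\dout B^2}{n}\,(eL)^\beta ,
\]
which is \eqref{eq:new}. Finally, \eqref{eq:new} implies \eqref{eq:original} because $B\leq Y_{\max}$, $\din\geq1$ and $\beta/\din\leq4\beta^2$. \qed

\begin{remark}
If only \eqref{eq:original} is wanted, Lemma~\ref{lem:drop} can be skipped. As noted in \cite{CEY23}, each $\cN_i$ meets at most $\din\dout$ neighborhoods, so each $X_i$ is correlated with at most $\din\dout$ of the $X_{i'}$. Each covariance is at most $\max_i\Var[X_i]\leq B^2(eL)^\beta$, and \eqref{eq:original} follows. Thus the original theorem needs only one lemma.
\end{remark}

\section{Proof of Proposition~\ref{prop:tight}}\label{app:tight}

Here $\din=\dout=d$. The $d$ units of a clique $C$ share one weight $w_C$, so $\widehat{\TTE}=\frac{dB}{n}\sum_Cw_C(\bz)$. The variables $w_C(\bz)$ are independent, and they have mean zero by Lemma~\ref{lem:identity} with $f=1$. By \eqref{eq:self},
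\[
    \Var\big[\widehat{\TTE}\big]
    =\frac{d^2B^2}{n^2}\sum_C\E\big[w_C(\bz)^2\big]
    =\frac{dB^2}{n^2}\sum_{i=1}^n\big(w_i(\bone)-w_i(\bzero)\big).
\]
This is the claimed equality. Now let $p_j=p\leq\frac12$ for all $j$, and let $\beta\leq d$. Since $p^\beta\leq p(1-p)^{\beta-1}$, every set $\cS$ of size $\beta$ has
\[
    g(\cS)\geq(1-p)^\beta-p^\beta\geq(1-2p)(1-p)^{\beta-1}\geq(1-2p)(1-p)^\beta\geq0 .
\]
Each neighborhood contains $\binom{d}{\beta}\geq(d/\beta)^\beta$ such sets. Keeping only their terms in \eqref{eq:self} gives
\[
    w_i(\bone)-w_i(\bzero)\geq(1-2p)^2\Big(\frac{d(1-p)}{\beta p}\Big)^\beta ,
\]
and the lower bound follows. \qed

\end{document}
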